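\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{argmax}

\title{Safe Optimization with Worst-Case Constraints:\\ The Cost of Measuring Only the Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a controller is tuned on hardware, the safety of an experiment is usually summarized by a worst case, such as the smallest distance to an obstacle along a trajectory. The measured constraint is then a minimum of smooth functions. However, a minimum has kinks, so the guarantees of safe Bayesian optimization for smooth kernels do not cover it. In this paper, we determine how many experiments are needed when only the minimum is measured. For $d$ parameters and a Mat\'ern kernel of smoothness $\nu>1$, $\nu\neq2$, the minimax number of experiments for finding an $\eps$-optimal, safely reachable parameter is
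\[
\Theta\big(\eps^{-3-(d-1)/\min\{\nu,2\}}\ln(1/\delta)\big).
\]
This holds in the worst case over finite domains, for every number $q\ge2$ of underlying constraints, when the failure probability $\delta$ is polynomially small in $\eps$. It includes the squared exponential kernel as $\nu=\infty$. We attain this rate with an algorithm whose cost depends neither on $q$ nor on the size of the domain. For $d\ge2$ it improves on the rate $\eps^{-2-d}$ that follows from Lipschitz continuity. Moreover, we show that polynomially fewer experiments suffice if either the constraints are measured separately or unsafe experiments are allowed.
\end{abstract}

\section{Introduction}

A robot that tunes its own controller must record, after each experiment, how close it came to failure. \citet{BKS} introduced the algorithm \textsc{SafeOpt-MC}, in which this record consists of several safety functions that are separate from the performance. They propose the smallest distance to an obstacle as such a function, and their quadrotor experiments use $0.5-\max_k|\omega_{x,k}|$, where $\omega_{x,k}$ is an angular velocity at time step $k$. Each of these is a minimum $g=\min_i g_i$ of many elementary constraints, reported as a single number.

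The theory of \textsc{SafeOpt-MC} requires the measured function to have bounded norm in a reproducing kernel Hilbert space (RKHS). For the Mat\'ern-$3/2$ kernel of those experiments, this space contains only continuously differentiable functions. Even if every $g_i$ belongs to it, their minimum generally has a kink where the worst time step changes. On a finite grid the norm of such a function is finite, but it diverges as the grid is refined.

In this paper, we ask what is lost by measuring the minimum instead of the individual constraints. Both describe the same feasible region, so one might expect no loss. On the other hand, a constraint that has never been active is invisible, and it may become active at full slope just outside the explored region. One might therefore expect smoothness to be useless. We show that the answer lies between the two: smoothness is lost in one direction, and it survives up to second order in the other $d-1$.

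\paragraph{Related work}
\citet{Sui} introduced \textsc{SafeOpt} and the safely reachable optimum, and \citet{BKS} extended both to several constraints. \citet{Prajapat} removed the size of the domain from the sample complexity, and \citet{Hubotter} studied sampling rules that target points outside the safe set. These analyses assume that the measured functions lie in the RKHS. \citet{Fiedler} and \citet{Menn} base safety on a Lipschitz constant alone, and the latter apply this to constraints that are worst cases along a vehicle trajectory. \citet{Usmanova} treat non-smooth Lipschitz constraints, but seek local optima. For a minimum of smooth constraints in general dimension, the best guarantee of reachable optimality that we know of is the elementary one. It evaluates a net of spacing proportional to $\eps$, and takes about $\eps^{-2-d}$ experiments.

\citet{Ghosh} observed that minima and maxima violate the smoothness assumptions of Gaussian process models, and proposed to model each term separately when searching for counterexamples in simulation. \citet{Astudillo} exploit the same idea for composite objectives. In both works the individual terms are observed and any point may be evaluated. Lower bounds for unconstrained kernel optimization, of order $\eps^{-2-d/\nu}$ for Mat\'ern kernels, are due to \citet{Scarlett}. We are not aware of earlier rates for safe optimization from measurements of a minimum.

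Our upper bound counts how often a confidence interval can be wide, as in the eluder dimension of \citet{Russo}. \citet{Grant} bound this dimension for functions with Lipschitz derivatives, which excludes kinks. Our count borrows from the approximation of convex bodies. It uses a packing in the dual space, as in \citet{Dudley}, and shrunken convex sets grouped by volume, as with Macbeath regions \citep{Barany,Arya}. The difference is that the body known to a safe algorithm grows over time, in an order that the algorithm cannot choose.

\paragraph{Our contributions}
Let $\alpha=\min\{\nu,2\}$. We give a safe algorithm that sees only the minimum and needs $O(\eps^{-3-(d-1)/\alpha}\ln\frac1{\eps\delta})$ experiments on every finite domain. We prove a matching lower bound, which already holds for two constraints when $\delta$ is small. We also show that the loss is caused by the combination of the minimum with the safety requirement. For $1<\nu<2$, removing either one restores the unconstrained rate $\eps^{-2-d/\nu}$ up to logarithms. The matching lower bound uses a specially shaped domain. For regular grids we prove a weaker bound, which still gives a polynomial loss for the dimension and kernel of the quadrotor experiments.

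Section~\ref{sec:problem} states the problem and Section~\ref{sec:background} collects the known facts that we use. Section~\ref{sec:main} presents the algorithm and the results, and Section~\ref{sec:examples} evaluates the exponents for two tuning problems. We conclude in Section~\ref{sec:conclusion}. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Statement}\label{sec:problem}

The parameters range over a known finite set $\A\subset[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm. Let $k$ be a Mat\'ern kernel on $\R^d$ with smoothness $\nu>1$, $\nu\ne2$, or a squared exponential kernel, for which we set $\nu=\infty$. Given $B,L>0$, let $\F$ be the set of functions with RKHS norm at most $B$ whose gradient has norm at most $L$ on $[0,1]^d$.

An \emph{instance} consists of a performance function $f\in\F$ and constraints $g_1,\dots,g_q\in\F$, not necessarily distinct. A parameter $a$ is safe if
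\[
g(a):=\min_{1\le i\le q}g_i(a)\ge0 .
\]
A nonempty set $S_0\subseteq\A$ of safe parameters is given. An experiment at $a\in\A$ returns $f(a)$ and $g(a)$, each with independent $\mathcal N(0,\sigma^2)$ noise. It reveals neither the individual values $g_i(a)$ nor the index that attains the minimum. Our upper bounds only use that the noise is sub-Gaussian.

We use the baseline of \citet{Sui} and \citet{BKS} for the measured constraint $g$. Let
\[
R_\eps(S)=S\cup\{a\in\A\mid \exists a'\in S:\ g(a')-\eps-L\|a-a'\|\ge0\}.
\]
Let $\bar R_\eps(S_0)$ be the limit of the iterates of $R_\eps$ on $S_0$, and let $f^*_\eps$ be the maximum of $f$ on this set. A possibly randomized algorithm is \emph{$(\eps,\delta)$-correct} if, on every instance, with probability at least $1-\delta$ it stops and returns a parameter $\hat a$ such that the following hold:
\begin{enumerate}
\item \emph{Safety:} $\hat a$ and all evaluated parameters are safe.
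\item \emph{Optimality:} $f(\hat a)\ge f^*_\eps-\eps$.
\end{enumerate}

Applied to $g_1,\dots,g_q$ separately, the operator of \citet{BKS} allows a different point $a_i'\in S$ for each constraint. This changes the baseline only as much as a constant factor in $L$ does. Indeed, suppose that $g_i(a_i')\ge\eps+3L\|a-a_i'\|$ for all $i$, and let $a'$ be the point of $S$ nearest to $a$. Then $\|a'-a_i'\|\le2\|a-a_i'\|$, so $g(a')\ge\eps+L\|a-a'\|$.

Throughout, the constants in $O$, $\Omega$ and $\Theta$ depend only on $k,d,B,L,\sigma$, and $\eps$ is smaller than a constant that depends only on these quantities.

\section{Background}\label{sec:background}

\subsection{Kernels}

The Mat\'ern RKHS is the Sobolev space $H^{\nu+d/2}(\R^d)$ with an equivalent norm, and the squared exponential RKHS embeds continuously in every $H^s(\R^d)$ \citep{Wendland}. By the Sobolev embedding theorem, $\F$ is bounded in the H\"older space $C^{\nu'}$ for every finite non-integer $0<\nu'\le\nu$. In particular, with $\alpha=\min\{\nu,2\}$, there is a constant $K$ such that
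\begin{equation}\label{eq:taylor}
|v(y)-v(x)-\nabla v(x)\cdot(y-x)|\le K\|y-x\|^\alpha\qquad\text{for all }v\in\F .
\end{equation}
A minimum of such functions inherits the upper half of \eqref{eq:taylor}. This property is known as semiconcavity \citep{Cannarsa}.

There is also a Gaussian $\mu(y)=\exp(-c\|y\|^2)$, $c>0$, whose product with any polynomial lies in the RKHS. For Mat\'ern kernels this holds because the product is a Schwartz function. For the squared exponential kernel it follows from the orthonormal basis of \citet{Steinwart}.

\subsection{Convex Bodies}

For a convex body $P\subset\R^d$ and a vector $z$, write $\wid_z(P)=\max_{p,p'\in P}(p-p')\cdot z$. We need two classical facts.
\begin{enumerate}[label=(C\arabic*)]
\item If an affine function is nonnegative on $P$, then its maximum on $P$ is at most $d+1$ times its value at the centroid of $P$ \citep{Bonnesen}.
\item If $P'\subseteq P$ are convex bodies and $z\ne0$, then $\vol(P')/\vol(P)\le d\,\wid_z(P')/\wid_z(P)$.
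\end{enumerate}
To see (C2), take $\|z\|=1$ and let $A$ be the largest $(d-1)$-volume of a section of $P$ orthogonal to $z$. Then $\vol(P')\le A\wid_z(P')$. Moreover, $P$ contains two cones over this section with total volume $A\wid_z(P)/d$.

\section{\textsc{SafeOpt-WC} (Worst-Case Constraints)}\label{sec:main}

\subsection{The Algorithm}

The algorithm follows \textsc{SafeOpt-MC} in growing a safe set and evaluating uncertain points inside it. The new ingredient is its confidence intervals, which use smoothness only from above.

A \emph{model} is a triple $(\eta,\Lambda,L)$ of positive numbers. Write $T_p(z)=p\cdot z+\Lambda\|z\|^2$. A function $v\colon\A\to\R$ \emph{fits} the model if every $x\in\A$ has a slope $p$ with $\|p\|\le L$ and
\begin{equation}\label{eq:fit}
v(y)\le v(x)+\eta+T_p(y-x)\qquad\text{for all }y\in\A .
\end{equation}
Data $(a_1,\hat v_1),(a_2,\hat v_2),\dots$ are \emph{accurate} if $|\hat v_s-v(a_s)|\le\eta$ for all $s$. At iteration $n$, the slopes at $a_s$ that are compatible with the data are
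\[
\Pi_{n,s}=\{p\mid \|p\|\le L,\ \hat v_i\le\hat v_s+3\eta+T_p(a_i-a_s)\ \text{for all }i<n\}.
\]
We define the confidence bounds
\begin{align}
l^v_n(a)&=\min_{\|p\|\le L}\ \max_{s<n}\ \big[\hat v_s-2\eta-T_p(a_s-a)\big],\label{eq:l}\\
u^v_n(a)&=\min_{s<n}\ \max_{p\in\Pi_{n,s}}\ \big[\hat v_s+2\eta+T_p(a-a_s)\big],\label{eq:u}
\end{align}
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

\begin{lemma}\label{lem:valid}
Let $\eta>0$, $h=(\eta/K)^{1/\alpha}$ and $\Lambda=\eta/h^2$. Then $f$ and $g$ fit $(\eta,\Lambda,L)$. Moreover, if $v$ fits any model and the data are accurate, then $l^v_n\le v\le u^v_n$ on $\A$ for all $n$.
\end{lemma}

The next lemma is the core of the upper bound. It takes the role of the information capacity in the analysis of \textsc{SafeOpt-MC}. Set
\[
M=12(d+1),\qquad \beta=4dM^d+8,
\]
and call an iteration $t$ \emph{wide} for $v$ if $u^v_t(a_t)-l^v_t(a_t)>\beta\eta$.

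\begin{lemma}\label{lem:count}
Let $v$ fit $(\eta,\Lambda,L)$. Put $D=\sqrt{\Lambda/\eta}$ and $\ell=L/\sqrt{\eta\Lambda}$, and assume $\ell\ge1$. Then any sequence of accurate data has at most $N=\lceil C_d\,\ell\,(D+\ell)^d\rceil$ wide iterations, where $C_d$ depends only on $d$. For the model of Lemma~\ref{lem:valid} with small $\eta$, we have $\ell\ge1$ and $N=O(\eta^{-1-(d-1)/\alpha})$.
\end{lemma}

The lemma holds for every order of the points. This matters because safety dictates the order. It also applies to $L$-Lipschitz concave functions, for which the choice $\Lambda=L\ge\eta$ gives $N=O((L/\eta)^{(d+1)/2})$. Algorithm~\ref{alg} gives the complete procedure.

\begin{algorithm}[t]
\caption{\textsc{SafeOpt-WC}}\label{alg}
\DontPrintSemicolon
\KwIn{domain $\A$, safe set $S_0$, constants $L,K,\alpha,\sigma$, accuracy $\eps$, risk $\delta$}
$\eta\gets\eps/\beta$; take $\Lambda$ from Lemma~\ref{lem:valid} and $N$ from Lemma~\ref{lem:count}\;
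$m\gets\lceil2\sigma^2\eta^{-2}\ln(8N/\delta)\rceil$\;
\For{$n=1,2,\dots$}{
$S_n\gets S_{n-1}\cup\{a\in\A\mid\exists a'\in\A:\ l^g_n(a')-L\|a-a'\|\ge0\}$\;
$a_n\gets\argmax_{a\in S_n}w_n(a)$, where $w_n=\max\{u^f_n-l^f_n,\ u^g_n-l^g_n\}$\;
\lIf{$w_n(a_n)\le\eps$ \textnormal{or} $n>2N$}{\Return $\hat a=\argmax_{a\in S_n}l^f_n(a)$}
Run $m$ experiments at $a_n$ and store the averages $\hat f_n$ and $\hat g_n$\;
}
\end{algorithm}

\subsection{Theoretical Results}

\begin{theorem}\label{thm:upper}
For every $\A$, $S_0$, $q$ and $\delta\in(0,1)$, Algorithm~\ref{alg} is $(\eps,\delta)$-correct. It uses
\[
O\Big(\eps^{-3-(d-1)/\alpha}\ln\frac1{\eps\delta}\Big)
\]
experiments.
\end{theorem}

The main idea is to assign to each wide iteration a set of paraboloids that lie above the data and nearly touch the function at the new point. Sets of similar volume turn out to be disjoint, so there is only room for few of them.

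The next result shows that no algorithm does better. By \emph{the grid} we mean $\{0,\xi,2\xi,\dots,1\}^d$ with $1/\xi=\lceil L/\eps\rceil$.

\begin{theorem}\label{thm:lower}
Let $q\ge2$, $\delta\le1/256$ and $S_0=\{0\}$. In each of the following cases there is an instance on which every $(\eps,\delta)$-correct algorithm uses the stated expected number of experiments.
\begin{enumerate}[label=(\roman*)]
\item If $\delta\le\eps^{4d+4}$ or $q\ge\eps^{-d-1}$, then on a suitable domain it uses $\Omega(\eps^{-3-(d-1)/\alpha}\ln(1/\delta))$.
\item If $q\ge\eps^{-d-1}$, then on the grid it uses $\Omega(\eps^{-3-(d-1)/\alpha^2}\ln(1/\delta))$.
\item Without further conditions, on the grid it uses $\Omega(\eps^{-3}\ln(1/\delta))$.
\end{enumerate}
\end{theorem}

In (i), an inactive constraint can hide directly beyond the explored region. The algorithm must rule it out in steps of size $\eps$ in the direction of progress and of size $\eps^{1/\alpha}$ in each other direction. Each step costs about $\eps^{-2}\ln(1/\delta)$ experiments.

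For given $\A$ and $S_0$, consider the smallest worst-case expected number of experiments of an $(\eps,\delta)$-correct algorithm. Let $n^*(\eps,\delta,q)$ be its supremum over $\A$ and $S_0$. Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) determine this quantity.

\begin{corollary}\label{cor:main}
For every $q\ge2$ and $\delta\le\eps^{4d+4}$,
\[
n^*(\eps,\delta,q)=\Theta\big(\eps^{-3-(d-1)/\alpha}\ln(1/\delta)\big).
\]
For $q\ge\eps^{-d-1}$, the same holds for all $\delta\le1/256$ up to a factor $\ln(1/\eps)$.
\end{corollary}

Finally, neither the minimum nor safety alone is responsible for this rate.

\begin{theorem}\label{thm:relax}
The following hold for every $\A$, $S_0$, $q$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that each experiment returns noisy values of $f$ and of every $g_i$. For every finite non-integer $0<\nu'\le\nu$, there is an $(\eps,\delta)$-correct algorithm that uses $O(\eps^{-2-d/\nu'}\ln\frac1\eps\ln\frac q{\eps\delta})$ experiments. Here the constants also depend on $\nu'$.
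\item Suppose that only $f$ and $g$ are measured, but that only the output has to be safe. Then $O(\eps^{-2-d/\alpha}\ln\frac1\eps\ln\frac1{\eps\delta})$ experiments suffice.
\end{enumerate}
\end{theorem}

Part (i) uses standard tools and serves as a reference point. Part (ii) refines Lemma~\ref{lem:count}. Together with Corollary~\ref{cor:main}, it shows that safety costs a factor of at least $\eps^{-(1-1/\alpha)}$, up to logarithms. The loss from the minimum is largest for the squared exponential kernel. With $\delta=\eps^{4d+4}$, two constraints need $\eps^{-2-o(1)}$ experiments when measured separately, and order $\eps^{-(d+5)/2}\ln(1/\eps)$ when only the smaller one is measured.

\subsection{Practical Implementation}

The bound \eqref{eq:l} is a convex program in $d$ variables, and \eqref{eq:u} is a minimum of $n-1$ such programs. The constant $\beta$ is large and we have not optimized it. It is needed only to ensure that the intervals become narrow within $2N$ iterations. Safety holds for any $\eta>0$, and so does optimality whenever the algorithm stops with $w_n(a_n)\le\eps$.

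If the terms of the minimum can be recorded, then Theorem~\ref{thm:relax}(i) favors recording and modeling all of them. Doing so costs a factor $\ln q$ in experiments, while discarding them can cost a power of $1/\eps$.

\section{Examples}\label{sec:examples}

We report no new experiments. Table~\ref{tab} evaluates the exponents for the dimensions and kernels of two published tuning problems with worst-case constraints. \citet{BKS} tune two parameters of a quadrotor with $\nu=3/2$, and \citet{Menn} tune three parameters of a car with $\nu=5/2$. The entries are worst-case rates for the corresponding function classes, and not predictions for these vehicles. In both settings, the lower bound for the grid already exceeds the cost with separate measurements.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Setting & Exponent of $1/\eps$ & $d=2$, $\nu=\frac32$ & $d=3$, $\nu=\frac52$\\
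\midrule
Separate, safe (upper bound) & $2+d/\nu$ & $10/3$ & $16/5$\\
Minimum, unsafe allowed (upper bound) & $2+d/\alpha$ & $10/3$ & $7/2$\\
Minimum, safe, grid (lower bound) & $3+(d-1)/\alpha^2$ & $31/9$ & $7/2$\\
Minimum, safe (minimax) & $3+(d-1)/\alpha$ & $11/3$ & $4$\\
Minimum, safe, Lipschitz net (upper bound) & $2+d$ & $4$ & $5$\\
\bottomrule
\end{tabular}
\caption{Exponents for non-integer $\nu$, under the conditions of Theorems~\ref{thm:upper}--\ref{thm:relax}.}\label{tab}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the minimax cost of safe optimization when smooth constraints are observed only through their minimum. Three cases remain unsettled. On regular grids with $d\ge2$, our upper and lower exponents differ. When $q$ and $\delta$ are both constant, we only prove the lower bound $\eps^{-3}$, which is tight for $d=1$. Finally, we excluded $\nu=2$, where \eqref{eq:taylor} holds only for $\alpha<2$.

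\section{Proofs}\label{sec:proofs}

\subsection{Confidence Intervals}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For $r\ge0$ we have $Kr^\alpha=\eta(r/h)^\alpha\le\eta+\Lambda r^2$. Given $x$, choose $i$ with $g_i(x)=g(x)$ and put $p=\nabla g_i(x)$. By \eqref{eq:taylor},
\[
g(y)\le g_i(y)\le g(x)+\eta+T_p(y-x).
\]
The same argument applies to $f$.

Now let $v$ fit a model. If $p$ is a slope of $v$ at $a$, then $\hat v_s-\eta\le v(a_s)\le v(a)+\eta+T_p(a_s-a)$ for all $s$. Hence $l^v_n(a)\le v(a)$. If $p$ is a slope of $v$ at $a_s$, then $p\in\Pi_{n,s}$ and $v(a)\le\hat v_s+2\eta+T_p(a-a_s)$. Hence $v(a)\le u^v_n(a)$.
\end{proof}

\subsection{Counting Wide Iterations}\label{sec:counting}

Multiply all parameters by $D$ and divide all function values by $\eta$. In these units the model is $(1,1,\ell)$ and $\A\subset[0,D]^d$. Let $p_t$ be a slope of $v$ at $a_t$ as in \eqref{eq:fit}. For $y\in\A$ and $p\in\R^d$, define
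\[
e_t(y,p)=v(a_t)+5+p\cdot(y-a_t)+2\|y-a_t\|^2-v(y).
\]
This function is affine in $p$. By \eqref{eq:fit},
\begin{equation}\label{eq:basic}
e_t(y,p)\ \ge\ 4+(p-p_t)\cdot(y-a_t)+\|y-a_t\|^2\ \ge\ 4-\|p-p_t\|^2/4 .
\end{equation}
Therefore the compact convex set
\[
P_t=\{p\mid\|p\|\le\ell+1,\ e_t(a_i,p)\ge0\ \text{for all }i\le t\}
\]
contains the unit ball around $p_t$. Let $V_t$ be its volume and $\bar p_t$ its centroid. Let $\Phi_t$ be the set of paraboloids
\[
\phi(y)=v(a_t)+b+p\cdot(y-a_t)+2\|y-a_t\|^2,\qquad b\in[5,6],\quad p\in\tfrac12(P_t+\bar p_t).
\]

\begin{lemma}\label{lem:disjoint}
If $s<t$, $V_s\le2V_t$ and $t$ is wide, then $\Phi_s\cap\Phi_t=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $\phi\in\Phi_s\cap\Phi_t$, and put $z=a_s-a_t$. We show that $l^v_t(a_t)$ and $u^v_t(a_t)$ are both within $\beta/2=2dM^d+4$ of $v(a_t)$, so that $t$ is not wide.

We have $\phi-v\le6$ at both $a_s$ and $a_t$. Hence
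\begin{equation}\label{eq:touch}
e_t(a_s,\nabla\phi(a_t))\le6,\qquad e_s(a_t,\nabla\phi(a_s))\le6 .
\end{equation}
The function $e_t(a_s,\cdot)$ is nonnegative on $P_t$, and $\nabla\phi(a_t)$ is the midpoint of $\bar p_t$ and a point of $P_t$. Thus $e_t(a_s,\bar p_t)\le12$, and (C1) gives
\begin{equation}\label{eq:thin}
0\le e_t(a_s,p)\le M\qquad\text{for all }p\in P_t .
\end{equation}
It follows that $\wid_z(P_t)\le M$. Taking $p=p_t$ and using \eqref{eq:basic}, we also get $\|z\|^2\le M$.

\emph{The lower bound.} Suppose that $l^v_t(a_t)<v(a_t)-\beta/2$, and let $p$ attain the minimum in \eqref{eq:l}. For all $i<t$,
\[
e_t(a_i,p)\ \ge\ v(a_t)+4+T_p(a_i-a_t)-\hat v_i\ >\ \beta/2+2\ >\ M .
\]
Since also $e_t(a_t,p)=5$, we have $p\in P_t$. The case $i=s$ contradicts \eqref{eq:thin}.

\emph{The upper bound.} Suppose that $u^v_t(a_t)>v(a_t)+\beta/2$. By \eqref{eq:u}, some $p'\in\Pi_{t,s}$ satisfies $\hat v_s+2+T_{p'}(a_t-a_s)>v(a_t)+\beta/2$. For $i\le s$,
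\[
e_s(a_i,p')\ \ge\ \hat v_s+3+T_{p'}(a_i-a_s)-\hat v_i\ \ge\ 0,
\]
so $p'\in P_s$. Moreover,
\[
e_s(a_t,p')\ \ge\ \hat v_s+4+T_{p'}(a_t-a_s)-v(a_t)\ >\ \beta/2+2 .
\]
Since $\nabla\phi(a_s)\in P_s$, comparison with \eqref{eq:touch} yields
\begin{equation}\label{eq:fat}
\wid_z(P_s)>\beta/2-4=2dM^d .
\end{equation}
In particular, $z\ne0$.

We now show that $P_s$ contains a shrunken copy of $P_t$. For $p\in P_t$, put
\[
\pi(p)=\tfrac1M(p+4z)+\big(1-\tfrac1M\big)p_s .
\]
Since $M\ge24$, we have $\|\pi(p)\|\le\ell+(1+4\sqrt M)/M\le\ell+1$. Expanding the paraboloid in $e_t$ around $a_s$ gives the identity
\[
e_s(y,p+4z)=e_t(y,p)-e_t(a_s,p)+5 .
\]
For $i\le s$, it follows from \eqref{eq:thin} that $e_s(a_i,p+4z)\ge5-M$. Also, $e_s(a_i,p_s)\ge4$ by \eqref{eq:basic}. Therefore
\[
e_s(a_i,\pi(p))\ \ge\ \tfrac{5-M}M+4\big(1-\tfrac1M\big)\ >\ 0,
\]
and so $\pi(P_t)\subseteq P_s$. This copy has volume $M^{-d}V_t\ge M^{-d}V_s/2$, and $\wid_z(\pi(P_t))\le1$. Now (C2) gives $\wid_z(P_s)\le2dM^d$, which contradicts \eqref{eq:fat}.
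\end{proof}

It remains to measure how much room is available for the disjoint sets.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Identify the paraboloid $2\|y-c\|^2+H$ with the point $(c,H)\in\R^{d+1}$. On $\Phi_t$ we have $c=a_t-p/4$ and $H=v(a_t)+b-\|p\|^2/8$. Hence $\vol(\Phi_t)=8^{-d}V_t$, and $c$ lies in a fixed cube of side $D+\ell$. Put
\[
\gap(\phi)=\min_{y\in\A}\big(\phi(y)-v(y)\big).
\]
This equals $H$ plus a function of $c$, and it is at most $6$ on $\Phi_t$. The paraboloids with $c$ in the cube and gap in $[-\Delta,6]$ have total volume $(\Delta+6)(D+\ell)^d$. By Lemma~\ref{lem:disjoint}, for every integer $j$ and every $\Delta\ge0$,
\begin{equation}\label{eq:pack}
\#\{t\text{ wide}\mid 2^j\le V_t<2^{j+1},\ \gap\ge-\Delta\text{ on }\Phi_t\}\ \le\ 8^d\,2^{-j}(\Delta+6)(D+\ell)^d .
\end{equation}
Since $P_t$ contains a unit ball, only values $j\ge j_0$ occur, where $j_0$ depends only on $d$.

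Let $r_t=\max_{p\in P_t}\|p-p_t\|$. By \eqref{eq:basic}, $\gap\ge-r_t^2/4$ on $\Phi_t$. We have $r_t\le2\ell+1\le3\ell$. Also, $P_t$ contains a cone of height $r_t$ over a $(d-1)$-dimensional unit ball, so $r_t\le C V_t$. Here and below, $C$ and $C'$ depend only on $d$. For all $t$ in the $j$-th volume class we may thus take a common $\Delta$ with $\Delta+6\le C'\min\{2^j,\ell\}^2$. The first claim follows by summing \eqref{eq:pack}, because
\[
\sum_{j\in\mathbb Z}\min\{2^j,\ \ell^22^{-j}\}\le4\ell .
\]

For the model of Lemma~\ref{lem:valid}, $D=1/h$ and $\ell=Lh/\eta=(L/K)h^{1-\alpha}$. Since $1<\alpha\le2$, for small $\eta$ we have $\ell\ge1$ and $\ell=O(D)$. Hence $N=O(h^{1-d}/\eta)=O(\eta^{-1-(d-1)/\alpha})$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm runs at most $2Nm$ experiments, which is the stated number. It computes at most $4N$ averages. Given the past, each has error above $\eta$ with probability at most $2\exp(-m\eta^2/(2\sigma^2))\le\delta/(4N)$. So all data are accurate with probability at least $1-\delta$, and we work on this event.

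The function $g$ is $L$-Lipschitz, and $l^g_n\le g$ by Lemma~\ref{lem:valid}. Hence every $S_n$ is safe.

An iteration with $w_n(a_n)>\eps=\beta\eta$ is wide for $f$ or for $g$. By Lemma~\ref{lem:count}, there are at most $2N$ such iterations. The algorithm therefore stops with $w_n\le\eps$ on $S_n$. Then $l^g_n\ge g-\eps$ on $S_n$, so $R_\eps(S_n)=S_n$. Since $R_\eps$ is monotone, $\bar R_\eps(S_0)\subseteq S_n$. Finally, for every $a\in S_n$,
\[
f(\hat a)\ge l^f_n(\hat a)\ge l^f_n(a)\ge f(a)-\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
In both parts we bound the number of iterations when all averages have error at most $\eta$. As above, we cap the iterations at this bound and choose $m$ by a union bound.

(i) We combine local polynomial models \citep{Liu} with barycentric spanners \citep{Awerbuch}. Partition the cube into $O(\eta^{-d/\nu'})$ cells such that, on each cell, every $v\in\F$ is within $\eta$ of its Taylor polynomial $\vartheta_v\cdot\varphi(a)$. Here $\varphi(a)\in[-1,1]^{n_1}$ lists the monomials of degree at most $\lfloor\nu'\rfloor$ centered in the cell, and $\|\vartheta_v\|_\infty\le K'=O(1)$.

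Each cell keeps a basis $b_1,\dots,b_{n_1}$ of $\R^{n_1}$, together with estimates of $\vartheta_v\cdot b_j$ that have error at most $2\eta$, for $v=f,g_1,\dots,g_q$. Initially the basis is $\eta/K'$ times the standard basis and all estimates are zero. Call $a$ \emph{spanned} if the coordinates of $\varphi(a)$ in the basis of its cell lie in $[-2,2]$. At such a point every $v$ is known up to $(4n_1+1)\eta$, and hence so is $g$. With $\eta=\eps/(8n_1+2)$, this gives intervals of width $\eps$.

Run Algorithm~\ref{alg} with these intervals, and with infinite intervals at points that are not spanned. When $a_n$ is evaluated, $\varphi(a_n)$ replaces a basis vector whose coordinate exceeds $2$ in absolute value, and the averages become its estimates. This more than doubles the absolute determinant of the basis, which starts at $(\eta/K')^{n_1}$ and never exceeds $n_1!$. Each cell therefore accounts for $O(\ln(1/\eta))$ iterations. Correctness follows as in Theorem~\ref{thm:upper}.

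(ii) Take $\eta,\Lambda$ from Algorithm~\ref{alg} and $D,\ell$ from Lemma~\ref{lem:count}. Let $J$ be the smallest integer with $7^J\ge3\ell\sqrt d\,D$, so that $J=O(\ln(1/\eps))$. For $i=J,J-1,\dots,0$, stage $i$ uses the model
\[
(98^i\eta,\ 2^i\Lambda,\ 14^iL).
\]
Both $f$ and $g$ fit this model, and its parameters in Lemma~\ref{lem:count} are $7^{-i}D$ and $\ell$. Stage $i$ keeps all earlier data. As long as some point of $\A$ has an interval for $f$ or $g$ wider than $98^i\beta\eta$, it evaluates that point.

Let $t$ be an iteration of stage $i$ that is wide for $v\in\{f,g\}$. We use the units and notation of Section~\ref{sec:counting} for the model of this stage. We claim that $\gap(\phi)\ge-98\beta$ for all $\phi\in\Phi_t$.

For $i=J$, \eqref{eq:basic} gives $\gap(\phi)\ge4-3\ell\sqrt d\,7^{-J}D>0$. For $i<J$, the model of stage $i+1$ is $(98,2,14\ell)$ in the present units. Let $y\in\A$ satisfy $\phi(y)<v(y)$. By \eqref{eq:basic}, $\|y-a_t\|\le2\ell+1$. Hence $p=\nabla\phi(y)$ has norm at most $\ell+1+4(2\ell+1)\le14\ell$. For every $s<t$, the definition of $P_t$ gives
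\[
\hat v_s-1\le v(a_s)\le\phi(a_s)=\phi(y)+p\cdot(a_s-y)+2\|a_s-y\|^2 .
\]
Inserting $p$ in \eqref{eq:l} shows that the lower bound at $y$ at the end of stage $i+1$ was at most $\phi(y)$. By the stopping rule of that stage, this lower bound was at least $v(y)-98\beta$. This proves the claim.

Summing \eqref{eq:pack} over $j\ge j_0$ with $\Delta=98\beta$ shows that each stage has $O((D+\ell)^d)=O(\eps^{-d/\alpha})$ iterations. After stage $0$, all intervals on $\A$ have width at most $\eps$. One update of the safe set and the output rule of Algorithm~\ref{alg} then give a safe $\hat a$ with $f(\hat a)\ge f^*_\eps-\eps$.
\end{proof}

\subsection{Lower Bounds}

We first describe the functions from which the instances are built. If $\alpha=2$, let $\chi(y)=\|y\|^2$. If $\alpha<2$, let $\chi\colon\R^d\to[0,1]$ be a fixed smooth function with $\chi(0)=0$ and $\chi(y)=1$ for $\|y\|\ge1$. In both cases $\chi\ge0$, $\chi(0)=0$, and $\chi(y)\ge1$ for $\|y\|\ge1$. Call $\psi$ \emph{admissible} if
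\[
\psi(y)=A(y)+\lambda\,\chi\big((y-z)/s\big),\qquad z\in[0,1]^d,\quad 0<s\le1,\quad 0\le\lambda\le9s^\alpha,
\]
where $A$ is affine with coefficients in $[-2,2]$. Recall the Gaussian $\mu$ from Section~\ref{sec:background}.

\begin{lemma}\label{lem:admissible}
There are constants $c_0>0$ and $L_0\ge1$ such that every admissible $\psi$ is $L_0$-Lipschitz on $[0,1]^d$ and satisfies $c_0\mu\psi\in\F$.
\end{lemma}

\begin{proof}
If $\alpha=2$, then $\psi$ is a quadratic polynomial with bounded coefficients. If $\alpha=\nu<2$, then $\psi$ is the affine function $A+\lambda$ minus the compactly supported bump $\lambda(1-\chi)((y-z)/s)$. By scaling, the bump has $H^{\nu+d/2}$ norm $O(\lambda s^{-\nu})=O(1)$ and gradient $O(\lambda/s)=O(1)$. Multiplication by $\mu$ is bounded on this Sobolev space. In both cases, the RKHS norm of $\mu\psi$ and the gradients of $\psi$ and $\mu\psi$ on the cube are uniformly bounded. It remains to take $c_0$ small.
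\end{proof}

Let $\mu_0=\min_{[0,1]^d}\mu$ and $\eps'=2\eps/(c_0\mu_0)$. We call the last coordinate $y_d$ the \emph{height} of $y$. Each of our hard instances, called the \emph{base instance}, has the form
\begin{equation}\label{eq:base}
f(y)=c_0\mu(y)y_d,\qquad g=c_0\mu G,
\end{equation}
where $G\le\eps'$ is a minimum of $q_0<q$ admissible functions. Moreover, $G=\eps'$ on a chain of points of $\A$ that starts at $0$, has steps of length at most $\eps/L$, and ends at height at least $1/2$.

On this chain $g\ge2\eps$, so the chain lies in $\bar R_\eps(S_0)$ and $f^*_\eps\ge c_0\mu_0/2$. Since $f(y)\le c_0y_d$, for small $\eps$ every correct output lies in
\[
O=\{a\in\A\mid G(a)\ge0,\ a\text{ has height at least }\mu_0/3\}.
\]
The next lemma shows that any hidden constraint that would cut off $O$ forces many experiments close to its boundary.

\begin{lemma}\label{lem:barrier}
Let $\kappa$ be a positive integer with $\kappa\delta^{1/4}\le1/4$. Let $\Psi$ be a minimum of at most $\kappa(q-q_0)$ admissible functions, with $\Psi(0)\ge0$ and $\Psi<0$ on $O$. On the base instance, every $(\eps,\delta)$-correct algorithm runs in expectation at least $\sigma^2\mu_0^2\ln(1/\delta)/(16\eps^2)$ experiments in
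\[
W(\Psi)=\{a\in\A\mid G(a)\ge0,\ 0\le\Psi(a)<\eps'\}.
\]
\end{lemma}

\begin{proof}
Split the functions that define $\Psi$ into $\kappa$ groups of size at most $q-q_0$. Instance $j$ consists of $f$, the $q_0$ constraints of the base instance, and $c_0\mu\psi$ for all $\psi$ in group $j$. We repeat constraints to reach $q$ in total. The point $0$ is safe in this instance. Let $g^j$ be its measured constraint. Let $\mathbb P_j$ be the law of the interaction with it, and $\mathbb P_0$ the law for the base instance.

Let $U=\{a\in\A\mid G(a)<0\text{ or }\Psi(a)<0\}$. Each $a\in U$ is unsafe in some instance $j(a)$. Outside $U\cup W(\Psi)$ we have $\Psi\ge\eps'\ge G$, so $g^j=g$. On $W(\Psi)$ we have $0\le g^j\le g\le\Delta$, where $\Delta=c_0\eps'=2\eps/\mu_0$.

Let $x_1,x_2,\dots$ be the parameters of the individual experiments, followed by the output. Let $\tau$ be the first index with $x_\tau\in U$. Put $n_0=\sigma^2\ln(1/\delta)/(2\Delta^2)$. Let $E_j$ be the event that $\tau<\infty$, that $j(x_\tau)=j$, and that at most $n_0$ experiments before $\tau$ lie in $W(\Psi)$. Correctness on instance $j$ gives $\mathbb P_j(E_j)\le\delta$.

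Let $Z_t$ be the likelihood ratio of $\mathbb P_0$ to $\mathbb P_j$ after $t$ experiments. For Gaussian noise,
\[
Z_t^2\exp\Big(-\sigma^{-2}\sum_{s\le t}\big(g(x_s)-g^j(x_s)\big)^2\Big)
\]
is a nonnegative $\mathbb P_j$-martingale with mean one. If the internal randomness of the algorithm is included at time $0$, then $\tau-1$ is a stopping time. Optional stopping gives
\[
\mathbb E_j\big[1_{E_j}Z_{\tau-1}^2\big]\le\exp(n_0\Delta^2/\sigma^2)=\delta^{-1/2}.
\]
By the Cauchy--Schwarz inequality, $\mathbb P_0(E_j)=\mathbb E_j[1_{E_j}Z_{\tau-1}]\le\delta^{1/4}$.

Since $O\subseteq U$, we have $\mathbb P_0(\tau<\infty)\ge1-\delta$. Thus, with $\mathbb P_0$-probability at least $1-\delta-\kappa\delta^{1/4}\ge1/2$, more than $n_0$ experiments lie in $W(\Psi)$.
\end{proof}

It remains to construct many functions $\Psi$ with disjoint sets $W(\Psi)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
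For (iii), take $G\equiv\eps'$ on the grid. Use the functions $\Psi(y)=j\eps'-y_d$ for the integers $1\le j\le\mu_0/(4\eps')$. They satisfy Lemma~\ref{lem:barrier} with $\kappa=1$, and their sets $W(\Psi)$ are disjoint. Summing over $j$ proves (iii). This also proves (i) and (ii) for $d=1$, so from now on $d\ge2$.

\emph{A winding path.} Let $\rho\ge4\eps'$ and $r\in[\rho^{1/\alpha},2\rho^{1/\alpha}]$. We choose them below, and both tend to zero with $\eps$. Since $\alpha>1$, we may assume $\rho\le r/3$.

Take a path with edges of length $r$ that starts at the origin and visits every point of $(r\mathbb Z)^{d-1}\cap[0,1]^{d-1}$ exactly once. Place a copy of it, called a layer, at each of the heights $0,\rho,\dots,\lfloor1/\rho\rfloor\rho$. Traverse the layers alternately forwards and backwards, and join consecutive layers by vertical segments. This gives a path $\Gamma$ that starts at $0$ and whose height never decreases. Put $\varrho=\rho/(8L_0)$, and let $\mathcal T$ be the set of points of $\A$ within distance $\varrho$ of $\Gamma$.

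\emph{The base instances.} For (i), take $\rho=4\eps'$ and $r=\rho^{1/\alpha}$. Let $\A$ be a finite subset of $\Gamma$ that contains both endpoints and whose consecutive points are at most $\eps/L$ apart. Let $G\equiv\eps'$, so that $q_0=1$.

For (ii), let $\A$ be the grid. Choose $\rho\in[8L_0(\eps')^{1/\alpha},16L_0(\eps')^{1/\alpha}]$ and $r$ as multiples of $\xi$, so that $\Gamma$ runs along grid lines. Let $G$ be the minimum of $\eps'$ and the functions
\[
-\eps'+2\eps'\chi\big((y-z)/\varrho\big),\qquad z\in\A\setminus\mathcal T .
\]
These are admissible because $\eps'\le\varrho^\alpha$. Each is negative at $z$ and at least $\eps'$ on $\Gamma$. Here $q_0=O(\eps^{-d})$.

In both cases, $\A\cap\Gamma$ is a chain as required after \eqref{eq:base}. Moreover, every $a\in\A$ with $G(a)\ge0$ lies in $\mathcal T$.

\emph{Cutting the path.} Let $e$ be a horizontal edge of $\Gamma$ at height at most $\mu_0/4$. There are $\Omega(\rho^{-1}r^{1-d})$ such edges. Removing the open middle third of $e$ splits $\Gamma$ into an initial part $\Gamma_e^-$ and a final part $\Gamma_e^+$. For $y\in\Gamma_e^-$ and $z\in\Gamma_e^+$ we have $y_d\le z_d$, and
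\begin{equation}\label{eq:sep}
z_d-y_d\ge\rho\qquad\text{or}\qquad\|y-z\|\ge r/3 .
\end{equation}
Indeed, if $z_d-y_d<\rho$, then both points lie in the layer of $e$ or on the vertical segments attached to it. Their projections onto this layer lie on different sides of the removed third. Since the layer is a self-avoiding lattice path, the projections are at least $r/3$ apart.

Let $\mathcal Z_e$ be a maximal $\varrho$-separated subset of $\Gamma_e^+$. It has $O(\varrho^{-d})=O(\eps^{-d})$ points. Define
\[
\psi_z(y)=z_d-y_d-\frac\rho2+\rho\,\chi\Big(\frac{y-z}{r/3}\Big),\qquad \Psi_e=\min_{z\in\mathcal Z_e}\psi_z .
\]
Since $\rho\le r^\alpha\le9(r/3)^\alpha$, the function $\psi_z-\theta$ is admissible for all $\theta\in[0,\rho/4]$. We have $\psi_z(z)=-\rho/2$, and $\psi_z\ge\rho/2$ on $\Gamma_e^-$ by \eqref{eq:sep}. As $L_0\varrho=\rho/8$, Lemma~\ref{lem:admissible} shows that, on the cube,
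\begin{equation}\label{eq:cut}
\Psi_e\ge\rho/4\ \text{ within distance $\varrho$ of }\Gamma_e^-,\qquad
\Psi_e\le-\rho/4\ \text{ within distance $\varrho$ of }\Gamma_e^+ .
\end{equation}

\emph{Summing the costs.} Consider the functions $\Psi_e-j\eps'$ for the integers $j\ge0$ with $(j+1)\eps'\le\rho/4$. For each $e$ there are at least $\rho/(8\eps')$ of them. By \eqref{eq:cut}, they are nonnegative at $0$. For small $\eps$, every point of $O$ is within distance $\varrho$ of a point of $\Gamma$ of height above $\mu_0/4$, and this point belongs to $\Gamma_e^+$. So the functions are negative on $O$.

If $q\ge\eps^{-d-1}$, then $|\mathcal Z_e|\le q-q_0$ for small $\eps$, and Lemma~\ref{lem:barrier} applies with $\kappa=1$. In case (i) with $\delta\le\eps^{4d+4}$, it applies with $\kappa=|\mathcal Z_e|$, because $\kappa\delta^{1/4}=O(\eps)$.

The sets $W(\Psi_e-j\eps')$ are pairwise disjoint. For fixed $e$, this holds because they correspond to disjoint ranges of $\Psi_e$. For different edges, note that each set lies in $\mathcal T$ and satisfies $0\le\Psi_e<\rho/4$. By \eqref{eq:cut}, it lies within distance $\varrho$ of the middle third of $e$. The middle thirds of different horizontal edges are at least $\min\{\rho,r/3\}=\rho>2\varrho$ apart.

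Summing Lemma~\ref{lem:barrier} over $e$ and $j$, the expected number of experiments on the base instance is
\[
\Omega\Big(\frac{r^{1-d}}{\rho}\cdot\frac{\rho}{\eps'}\cdot\frac{\ln(1/\delta)}{\eps^2}\Big)=\Omega\big(\eps^{-3}r^{1-d}\ln(1/\delta)\big).
\]
Finally, $r=\Theta(\eps^{1/\alpha})$ in case (i) and $r=\Theta(\eps^{1/\alpha^2})$ in case (ii).
\end{proof}

\end{document}
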